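# The burn-in of strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative value iteration eventually converges at the discount factor times the mixing rate of the optimally controlled Markov chain. I ask how long "eventually" takes in finite dynamic discrete choice models. For logit shocks, I find the exact worst-case error after any number of iterations, given bounds on that one chain's mixing time $\tau$ and on the span of the value function. When the numbers of states and actions are unrestricted, no deterministic algorithm that accesses the transition law only through conditional expectations has a better worst case. I then consider binary choice, with flow utilities in a fixed, sufficiently wide interval and a discount factor close enough to one. The worst-case cost of a fixed accuracy, for relative value iteration and for the best such algorithm, has order $\tau^2$ under logit shocks, $\tau^2\sqrt{\log\tau}$ under probit shocks, and $\tau^3$ under a uniform shock difference.

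**Keywords.** Strong convergence, relative value iteration, dynamic discrete choice, mixing time, query complexity.

**JEL classification.** C25, C61, C63.

## 1. Introduction

I study how many Bellman contractions pass before strong convergence takes hold. Morton and Wecker (1977) stated, and Bray (2019) proved, that relative values converge at asymptotic rate $\beta\lambda$. Here $\beta$ is the discount factor and $\lambda$ is the second-largest eigenvalue modulus of the optimally controlled chain. Bray drew a rule of thumb from this: a daily model that forgets its state in a year should take about a year's worth of contractions.

The rule is attractive because the optimally controlled chain is the one we see in the data. But an asymptotic rate cannot justify it, since early iterates follow other policies, which need not mix at all. So what does the observed chain's mixing time guarantee? I establish three results:

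1. With logit shocks, the exponential of the error, minus one, halves once per mixing time, from any starting point. Hence a large error may fall only additively.

2. The resulting worst-case error can be computed exactly. Over logit models of unrestricted size, no deterministic algorithm built on conditional expectations improves on it.

3. In binary choice with a patient agent, a fixed and sufficiently wide utility range, and a symmetric log-concave shock difference, the worst-case burn-in has the order of the *squared* mixing time multiplied by a hazard rate of the shocks.

To my knowledge, earlier global bounds that exploit mixing either restrict the suboptimal policies or deteriorate with the number of states. Mine do neither. I discuss the closest work after each result and give the proofs in the Appendix.

## 2. Dynamic discrete choice model

I use Rust's (1987) framework with finitely many states and actions. The notation is as follows:

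1. $\mathbb X$ is the state space, $\mathbb A$ is a set of $J$ actions, and $\beta\in(0,1)$ is the discount factor.

2. $u(x,a)$ is the flow utility, and $Q_a$ is the transition matrix under action $a$.

3. $\xi\in\mathbb R^J$ is an integrable vector of additive utility shocks, drawn independently each period from a fixed law. For $a\ne b$, the difference $\xi_a-\xi_b$ has a continuous distribution.

4. $W(v)\equiv \mathrm E\max_a(v_a+\xi_a)$ is the surplus function. It is convex, and $P_a(v)\equiv\partial W(v)/\partial v_a$ is the probability of choosing $a$. A *logit* model has $W(v)=\log\sum_a\exp(v_a)$.

5. $T$ is the Bellman operator: $TV(x)\equiv W\big((u(x,a)+\beta Q_aV(x))_{a}\big)$. Its fixed point is $V^*$.

6. $v^*(x)\equiv(u(x,a)+\beta Q_aV^*(x))_a$ lists the choice-specific values, and $U^*(a|x)\equiv P_a(v^*(x))$ is the optimal policy.

7. $Q(x,y)\equiv\sum_aU^*(a|x)Q_a(x,y)$ is the *observed chain*, and $\lambda(Q)$ is its second-largest eigenvalue modulus.

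8. $\iota$ is the vector of ones, $x_1$ is a reference state, and $\Delta V\equiv V-V(x_1)\iota$.

9. $\operatorname{sp}(V)\equiv\max V-\min V$ is the span. It satisfies $\|\Delta V\|_\infty\le\operatorname{sp}(V)\le2\|\Delta V\|_\infty$.

10. $d(k)$ is the largest total variation distance between two rows of $Q^k$. It is the operator seminorm of $Q^k$ induced by the span. Thus it is nonincreasing and submultiplicative, and $d(k)^{1/k}\to\lambda(Q)$.

11. The model has *half-life at most* $\tau$, for a positive integer $\tau$, if $d(\tau)\le1/2$. The least such $\tau$ is within a factor of two of the usual mixing time (see Levin and Peres (2017, Chapter 4)).

Inequalities, exponentials, and logarithms apply to vectors entry by entry. I assume nothing about the chains that other policies generate.

## 3. Relative value iteration

### 3.1 *Global strong convergence*

White's (1963) relative value iteration computes $V_n\equiv\Delta TV_{n-1}=\Delta T^nV_0$. I measure its error by
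$$s_n\equiv\operatorname{sp}(V_n-V^*).$$
Discounting alone gives $s_{n+1}\le\beta s_n$. To describe what mixing adds, define
$$F(s)\equiv\beta^{\tau-1}\log\frac{1+e^{\beta s}}2\qquad\text{and}\qquad r_n(M)\equiv F^{j}(\beta^{l}M),$$
where $n=j\tau+l$ with $0\le l<\tau$, and $F^j$ is the $j$-fold composition of $F$.

**Proposition 1.** *In a logit model with half-life at most $\tau$, relative value iteration satisfies $s_n\le r_n(s_0)$ from every starting point. In particular,*
$$e^{s_n}-1\le\beta^n\,2^{-\lfloor n/\tau\rfloor}\,(e^{s_0}-1).\tag{1}$$
*Moreover, for all $n\ge0$ and $k\ge1$,*
$$s_{n+k}\le\beta^k\big(d(k)+s_n/8\big)s_n.\tag{2}$$

Inequality (1) governs the burn-in: a large error loses about $\log2$ or more per half-life. Inequality (2) governs what follows. Given $\gamma>\lambda(Q)$, choose $k$ with $d(k)<\gamma^k$. Once $s_n\le8(\gamma^k-d(k))$, every $k$ contractions multiply the error by at most $(\beta\gamma)^k$. So the proposition recovers Bray's rate for logit models and says when it starts.

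The proof has three steps:

1. I write the error recursion in terms of $U^*$ and the transition matrices alone.

2. I bound the error from below by an expectation under the observed chain, and from above by the logarithm of an exponential moment under the same chain.

3. I maximize the gap between these bounds over pairs of distributions that share half their mass.

The exponential change of variables is familiar from Todorov (2006), and its relation to the logit Bellman operator from the control-as-inference literature (Levine (2018)). Balle et al. (2019) found a contraction of the same algebraic form as (1) for a linear problem in differential privacy.

Most global bounds for relative value iteration restrict every policy. This is true of the multistep contractions of Federgruen, Schweitzer, and Tijms (1978), the logit span contraction of Akbas et al. (2026), and Lee's (2026) global joint spectral radius bound. Zurek and Chen (2026) obtained geometric rates from a condition number. They bounded it by, among other quantities, the worst mixing time over all policies and the hitting times of an irreducible optimal policy.

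The closest result is that of Mustafin, Olshevsky, and Paschalidis (2024), who required only a unique optimal policy with an irreducible, aperiodic chain. Their guaranteed improvement depends on the smallest action gap and can be exponentially small in the number of states.

### 3.2 *Illustration*

A firm decides each day whether to adopt a technology. Adoption is permanent, and afterward both actions yield utility $-\log2$. Before adoption, waiting yields $\log\lambda-(1-\beta)M$ and adopting yields $\log(1-\lambda)-M$. Under logit shocks, the value is $-M$ before adoption and $0$ after it. The firm waits with probability $\lambda$, so $\lambda(Q)=\lambda$. From $V_0=0$, the error satisfies $s_0=M$ and
$$s_{n+1}=\log(1-\lambda+\lambda e^{\beta s_n})\ge\beta s_n+\log\lambda .$$

Set $\beta=0.9997$ and $\lambda=0.9775$, the values for Bray's (2019) median product, and set $M=100$. The asymptotic rate suggests that 300 contractions leave 0.1% of the error. The inequality shows that they leave more than 84%, and that reaching 0.1% takes more than 2,700.

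The reason is that the $n$th iterate describes a firm with $n$ days to live. The infinitely lived firm typically adopts in about a month. The short-lived firm almost never adopts, because it cannot recoup the cost. Its chain starts to mix only when its horizon approaches the payback period.

## 4. Other algorithms

Could a better algorithm skip the burn-in? I consider any deterministic procedure that is told the states, actions, utilities, discount factor, and shock law, along with the bounds that define the model class. It learns about transitions through *queries*: it submits any vector $V$ and receives $Q_aV$ for every action. All other computation is free. I call this a *query algorithm*.

A Bellman contraction costs one query, as does one sweep of iterative policy evaluation. Since $Q_a0=0$, computing $\Delta T^n0$ costs $n-1$ queries.

**Proposition 2.** *Fix $\beta\in(0,1)$, $M>0$, and positive integers $\tau$ and $n$. Consider all logit models, with any finite numbers of states and actions, that have discount factor $\beta$, half-life at most $\tau$, and $\operatorname{sp}(V^*)\le M$. Among query algorithms that return a vector $\widehat V$ after at most $n-1$ queries,*
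$$\min_{\text{algorithms}}\ \sup_{\text{models}}\ \operatorname{sp}(\widehat V-V^*)=r_n(M).$$
*Relative value iteration from $V_0=0$ attains the minimum.*

As $\beta\to1$, this error tends to $\log\big(1+2^{-\lfloor n/\tau\rfloor}(e^M-1)\big)$. So, for $0<\varepsilon<M$ and $\beta$ close enough to one, guaranteeing accuracy $\varepsilon$ takes exactly
$$\tau\left\lceil\log_2\frac{e^M-1}{e^\varepsilon-1}\right\rceil$$
iterations. This count is linear in $M$, whereas the asymptotic rate suggests a count linear in $\log M$.

The shocks are what make a guarantee possible. If they have scale $\sigma$, the minimax error is $\sigma r_n(M/\sigma)$, which tends to $\beta^nM$ as $\sigma\to0$. In that limit the observed chain's mixing adds nothing to discounting.

The proof hides a penalty at the end of a long line of look-alike states. An agent who knows about the penalty leaves the line quickly, so the observed chain mixes fast. But news of the penalty travels only one state per query.

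Goyal and Grand-Clément (2023) and Lee and Ryu (2025) proved lower bounds for Markov decision processes without a mixing restriction. Their bounds apply to methods whose steps lie in the linear span of past Bellman residuals. I impose no such condition. Instead, I answer the queries adversarially, in the manner of Nemirovski and Yudin (1983).

This adversary needs an enormous state space, but standard methods fail on a small one. Call an algorithm *label-free* if it forms each query, and its output, by applying one common function to every state's utilities and previous answers. The function may depend on anything computed so far, such as inner products. When started from zero, momentum and Anderson acceleration are label-free, and so is relative policy iteration with iterative or GMRES evaluation. Against label-free algorithms, $n+2$ states suffice in Proposition 2.

## 5. Other shock distributions

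### 5.1 *A general bound*

Beyond logit, what matters is how fast a rare action's probability can grow with its value. Suppose that each $P_a$ is absolutely continuous in $v_a$, and that, for every value of the other coordinates and almost every $v_a$,
$$\frac{\partial P_a(v)}{\partial v_a}\le\kappa\left(P_a(v)+\frac1{16J\tau}\right).\tag{3}$$
Logit shocks satisfy this condition with $\kappa=1$.

**Proposition 3.** *If the half-life is at most $\tau$ and (3) holds, then*
$$s_{n+\tau}\le\beta^\tau\left(s_n-\tfrac1{32}\min\{s_n,1/\kappa\}\right).$$
*Thus, for $0<\varepsilon<s_0$, we have $s_n\le\varepsilon$ whenever $n\ge\tau\big(2+32\kappa s_0+32\log(s_0/\varepsilon)\big)$.*

### 5.2 *The quadratic law*

The hard models of Proposition 2 have many actions and large utilities. I now show that two actions and bounded utilities already produce a long burn-in.

Let $\mathbb A=\{0,1\}$, and let $\zeta\equiv\xi_1-\xi_0$ have a log-concave density $f$ that is symmetric about zero. Define $S(t)\equiv\Pr(\zeta>t)$. For $\tau\ge2$, let
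$$\rho(\tau)\equiv\tau f\big(S^{-1}(1/\tau)\big)$$
be the hazard rate of $\zeta$ at its upper $1/\tau$ quantile.

**Proposition 4.** *Fix such a shock law and a number $R\ge1+\mathrm E|\zeta|/2$. Consider the binary choice models, with any finite number of states, that have discount factor $\beta$, utilities in $[-R,0]$, and half-life at most $\tau$. There are positive constants $c$, $C$, and $\tau_0$, depending only on $f$ and $R$, such that the following hold for $\tau\ge\tau_0$:*

1. *For every $\beta$ and every $\varepsilon\in(0,1)$, relative value iteration from zero has $s_n\le\varepsilon$ whenever*
$$n\ge C\big(\tau^2\rho(\tau)+\tau\log(1/\varepsilon)\big).$$

2. *If $1-\beta\le1/\tau$, every query algorithm that makes at most*
$$c\min\{\tau^2\rho(\tau),\,1/(1-\beta)\}$$
*queries has $\operatorname{sp}(\widehat V-V^*)\ge\tau/108$ in some model. If the algorithm reports choice probabilities instead, then in some model one of them is wrong by at least $1/3$.*

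For fixed accuracy and $1-\beta\le1/(\tau^2\rho(\tau))$, the two bounds have the same order. Table 1 lists four cases.

**Table 1.** The worst-case cost of a fixed accuracy under the conditions of Proposition 4, when $1-\beta\le1/(\tau^2\rho(\tau))$.

| Shock difference | Order of $\rho(\tau)$ | Order of the cost |
|---|---|---|
| Logistic (logit) | $1$ | $\tau^2$ |
| Normal (probit) | $\sqrt{\log\tau}$ | $\tau^2\sqrt{\log\tau}$ |
| Triangular (i.i.d. uniform shocks) | $\sqrt\tau$ | $\tau^{5/2}$ |
| Uniform | $\tau$ | $\tau^3$ |

The intuition is as follows. Bounded utilities accumulate into relative values of order $\tau$, so the initial error can have order $\tau$. An action taken with probability $1/\tau$ contributes an option value of about $1/(\tau\rho(\tau))$ per period. An iterate that neglects this action loses only that much per period, so its error drains at that speed.

## 6. Application: Estimating dynamic discrete choice models

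### 6.1 *The likelihood*

The states that are hard to solve in my examples are transient. To some extent this is unavoidable. Let $\psi$ be a stationary distribution of $Q$, and let $U_n$ be the choice probabilities implied by continuation value $V_n$. Using $U_n$ in place of $U^*$ lowers the expected log likelihood of a stationary observation by
$$\ell_n\equiv\sum_x\psi(x)\sum_aU^*(a|x)\log\frac{U^*(a|x)}{U_n(a|x)}.$$

**Proposition 5.** *In a logit model, $\sum_{n\ge0}\beta^{-n-1}\ell_n\le s_0$.*

The proof telescopes a version of the suboptimality identity of entropy-regularized control (see Mei et al. (2020)). The result implies that at most $s_0/\varepsilon$ iterates have $\ell_n\ge\varepsilon$, whatever the half-life. Thus a good stationary fit does not show that the burn-in is over. The distinction matters when the sample begins away from stationarity, as in adoption data, and when a counterfactual visits rare states.

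### 6.2 *Renewal states*

We can avoid the burn-in if we know a state that the observed chain visits often. Make it the reference state $x_1$, and let $Z^\circ$ be the vector $Z$ with its $x_1$ entry replaced by zero. Given $M\ge\operatorname{sp}(V^*)$ and positive integers $H$ and $j$, proceed as follows:

1. `Initialize` the bracket $[T0(x_1)-M,\ T0(x_1)+M]$.
2. `Set` $\gamma$ to the bracket's midpoint and $Z:=-M\iota$.
3. `Repeat` $Z:=T(Z^\circ)-\gamma\iota$ a total of $jH$ times.
4. `If` $Z(x_1)>0$, keep the bracket's upper half. `Otherwise` keep its lower half.
5. `Return` $Z$ if step 3 has run $j$ times. `Otherwise go to 2`.

**Proposition 6.** *Suppose that, from every state, the observed chain visits $x_1$ in the next $H$ periods with probability at least $1/2$. Then, for any shock law, this algorithm uses $j^2H$ queries and returns $Z$ with*
$$\operatorname{sp}(Z-V^*)\le2M(1+2jH)2^{-j}.$$

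The cost is linear in $H$ up to logarithms, and polylogarithmic in $M$. Cutting the problem at a recurrent state and searching over the average reward is a known device (see Bertsekas (1998), where the state is recurrent under every policy). The pessimistic start in step 2 lets me require recurrence under the optimal policy alone.

## 7. Conclusion

In a logit model, the observed chain's mixing time does bound the cost of relative value iteration, uniformly in the discount factor and the number of states. But the worst-case cost is the mixing time multiplied by the initial error, and with bounded utilities that product can be quadratic in the mixing time. Thinner-tailed shocks lengthen the burn-in.

These are worst-case statements, and a given model may converge much sooner. The lower bounds do not cover randomized algorithms or methods that read the transition matrices directly, such as policy iteration with matrix factorization.

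## Appendix: Proofs

Define $D_n\equiv T^nV_0-V^*$, so that $s_n=\operatorname{sp}(D_n)$. Also define
$$G(D)(x)\equiv W\big(v^*(x)+(Q_aD(x))_a\big)-W\big(v^*(x)\big).$$
Then $D_{n+1}=G(\beta D_n)$. The map $G$ is monotone and convex, with $G(0)=0$ and $G(D+c\iota)=G(D)+c\iota$. Hence $\min D\le G(D)(x)\le\max D$. Adding a constant to $D_n$ changes no later span.

**Lemma 1.** *For $k\ge1$,*
$$\beta^kQ^kD_n\le D_{n+k}\le\beta^{k-1}G^k(\beta D_n)\le\beta^kG^k(D_n).$$
*In a logit model, we also have $G^k(D)\le\log(Q^k\exp D)$ for every $D$.*

*Proof.* The gradient inequality for $W$ gives $G(D)\ge QD$, which yields the first inequality by induction. Convexity and $G(0)=0$ give $G(cD)\le cG(D)$ for $c\in[0,1]$. With monotonicity, this yields the other two by induction. In a logit model, Jensen's inequality gives
$$G(D)(x)=\log\sum_aU^*(a|x)\exp\big(Q_aD(x)\big)\le\log(Q\exp D)(x).$$
Iterating proves the last claim. □

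**Lemma 2.** *Let $\mu$ and $\nu$ be probability vectors at total variation distance at most $d$, and let $\operatorname{sp}(D)=s$. Then $\log(\mu'\exp D)-\nu'D$ is at most $ds+s^2/8$. If $d\le1/2$, it is also at most $\log((1+e^s)/2)$.*

*Proof.* Assume $s>0$, and shift $D$ so that its entries lie in $[0,s]$. Then $\mu'D\le\nu'D+ds$. Hoeffding's (1963) lemma states that $\log(\mu'\exp D)\le\mu'D+s^2/8$, which gives the first bound.

For the second, set $t\equiv\nu'D/s\ge0$. Convexity gives $\exp D\le\iota+(e^s-1)D/s$. So the quantity of interest is at most
$$\log\big(1+(t+\tfrac12)(e^s-1)\big)-ts.$$
This function of $t$ is concave, and its slope at zero is $2\tanh(s/2)-s\le0$. It is therefore largest at $t=0$. □

**Proof of Proposition 1.** By Lemma 1, for any states $x$ and $y$,
$$D_{n+k}(x)-D_{n+k}(y)\le\beta^{k-1}\Big(\log\big(Q^k\exp(\beta D_n)\big)(x)-Q^k(\beta D_n)(y)\Big).$$
Apply Lemma 2 to rows $x$ and $y$ of $Q^k$ and the vector $\beta D_n$. Its first bound gives (2). Its second, with $k=\tau$, gives $s_{n+\tau}\le F(s_n)$.

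Since $s_l\le\beta^ls_0$ and $F$ is increasing, $s_{j\tau+l}\le F^j(\beta^ls_0)$. Finally, $e^{cs}-1\le c(e^s-1)$ for $c\in[0,1]$. This implies $e^{F(s)}-1\le\beta^\tau(e^s-1)/2$, and (1) follows. □

The lower bounds use the following construction. A *blow-up* of a model replaces each state $x$ with a nonempty finite set of copies and chooses a distribution $\mu_x$ on that set. Each copy of $x$ has the utilities of $x$, and under action $a$ it moves according to $\sum_yQ_a(x,y)\mu_y$.

Substituting into Bellman's equation shows that copies inherit the original values and choice probabilities. For $k\ge1$, the $k$-step law from a copy of $x$ is $\sum_yQ^k(x,y)\mu_y$. The $\mu_y$ have disjoint supports, so $d(k)$ is unchanged.

The next lemma's hypothesis is a finite-depth form of probabilistic bisimulation (Larsen and Skou (1991)).

**Lemma 3.** *Let $\Pi_0,\dots,\Pi_n$ be partitions of a model's state space, each refining its predecessor. Suppose that*

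*(i) states in the same cell of $\Pi_0$ have the same utilities, and*

*(ii) for $1\le k\le n$, states in the same cell of $\Pi_k$ have, under each action, the same probability of entering each cell of $\Pi_{k-1}$.*

*Let $x\ne y$ share a cell of $\Pi_n$. Consider a query algorithm that makes at most $n$ queries and reports a number $o(\cdot)$ for each state. Then there is a blow-up in which $o(x')\ge o(y')$ for some copies $x'$ of $x$ and $y'$ of $y$. If the algorithm is label-free, then $o(x)=o(y)$ in the original model.*

*Proof.* Assume without loss that the algorithm makes exactly $n$ queries, and let $m\equiv|\mathbb X|$. For each cell of $\Pi_0$, create $(2\cdot m!)^{n+1}$ new states with that cell's utilities. Present these states to the algorithm.

A *packet* is a set of new states together with a distribution on that set. Initially, each new state is its own packet and belongs to its cell's *pool*. When the $k$th query $Y_k$ arrives, the pools are indexed by the cells of $\Pi_{k-1}$. Respond in three steps.

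1. In the pool of cell $B$, sort the packets by their mean of $Y_k$, and choose a number $m_k(B)$ between the two middle means. Pair each packet in the lower half with one in the upper half. Merge each pair, mixing the two distributions so that the mean of $Y_k$ equals $m_k(B)$.

2. Divide the pool of $B$ equally among the cells of $\Pi_k$ contained in $B$.

3. At every new state in the pool of $B'\in\Pi_k$, answer $\sum_{B\in\Pi_{k-1}}Q_a(B',B)m_k(B)$ for action $a$. Here $Q_a(B',B)$ is the common probability in (ii).

After query $k$, each pool's size is a positive multiple of $(2\cdot m!)^{n+1-k}$, so every step is feasible.

Once the algorithm reports, take two packets from the pool of the cell containing $x$ and $y$, and take one state from each. Name these states $x'$ and $y'$ so that $o(x')\ge o(y')$. Divide every pool equally among the original states in its cell, giving the packet of $x'$ to $x$ and the packet of $y'$ to $y$. The copies of an original state $z$ are the members of its packets. Let $\mu_z$ be the distribution of any one of those packets.

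Later merges preserve any mean shared by all packets in a pool. Hence $\mu_z'Y_k=m_k(B)$ whenever $z\in B\in\Pi_{k-1}$. So every answer was correct for this blow-up. Being deterministic, the algorithm makes the same queries and the same report when run on it.

For a label-free algorithm run on the original model, induction shows that query $k$ is constant on the cells of $\Pi_{k-1}$ and its answer is constant on the cells of $\Pi_k$. The report is therefore constant on the cells of $\Pi_n$. □

**Proof of Proposition 2.** Proposition 1 gives the upper bound, since $r_n$ is increasing. For the lower bound, write $n=j\tau+l$ with $0\le l<\tau$.

*The model.* The states are $0,1,\dots,n$ and $*$. Call $i_k\equiv l+1+(k-1)\tau$ the $k$th *gate*, for $k=1,\dots,j$. Set $y_0\equiv M$ and
$$y_i\equiv\begin{cases}\log\big((1+e^{\beta y_{i-1}})/2\big)&\text{if $i$ is a gate,}\\ \beta y_{i-1}&\text{otherwise.}\end{cases}$$
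This sequence is positive and strictly decreasing, and $y_n=r_n(M)$.

Set $b_k\equiv e^{-y_{i_k}}/2$ for $1\le k\le j$, with $b_0\equiv0$ and $b_{j+1}\equiv1$. The $b_k$ are strictly increasing. The actions are $1,\dots,j+1$. Action $a$ yields utility $\log(b_a-b_{a-1})$ in every state other than $0$, and it yields $M$ less in state $0$.

Transitions are deterministic. States $0$ and $*$ lead to $*$. At the $k$th gate, actions $1,\dots,k$ lead to $*$. In all other cases, state $i$ leads to $i-1$.

*Its solution.* I claim that $V^*(*)=0$ and $V^*(i)=-y_i$. Bellman's equation is immediate away from the gates. At gate $i=i_k$, we have $e^{\beta y_{i-1}}=2e^{y_i}-1=(1-b_k)/b_k$, so
$$b_k+(1-b_k)e^{-\beta y_{i-1}}=2b_k=e^{-y_i}.$$
This verifies the claim. It also shows that the agent moves from each gate to $*$ with probability $1/2$.

Any $\tau$ consecutive states among $1,\dots,n$ include a gate, and a state $i<\tau$ reaches $*$ within $\tau$ periods. Thus $Q^\tau(x,*)\ge1/2$ for all $x$, which implies $d(\tau)\le1/2$. Also, $\operatorname{sp}(V^*)=M$.

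*The lower bound.* For $0\le k\le n-1$, let $\Pi_k$ consist of the singletons $\{0\},\dots,\{k\}$ and the cell $\{k+1,\dots,n,*\}$. These partitions satisfy (i) and (ii). Apply Lemma 3 with $n-1$ queries, $x=n$, and $y=*$. In the resulting blow-up, $\widehat V(x')\ge\widehat V(y')$, while $V^*(y')-V^*(x')=y_n$. Hence $\operatorname{sp}(\widehat V-V^*)\ge r_n(M)$. □

**Lemma 4.** *Suppose that (3) holds, and let $\eta\equiv1/(16J\tau)$. If $\operatorname{sp}(D)\le b\le1/(2\kappa)$, then*
$$G^k(D)\le\frac1{2\kappa}\log\big(Q^k\exp(2\kappa D)\big)+kJ\eta b\,\iota .$$

*Proof.* Fix a state $x$. Write $v\equiv v^*(x)$, $p_a\equiv P_a(v)$, and $h_a\equiv Q_aD(x)$. Define
$$c\equiv\frac1{2\kappa}\log\sum_ap_ae^{2\kappa h_a}\qquad\text{and}\qquad z_a\equiv h_a-c.$$
Since $c$ lies between $\min h$ and $\max h$, we have $|z_a|\le b$. Let $z^+$ and $z^-$ be the positive and negative parts of $z$. Convexity gives
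$$W(v+z)\le\tfrac12W(v+2z^+)+\tfrac12W(v-2z^-).$$

Integrate the gradient of $W$ along the segments from $v$ to $v+2z^+$ and from $v$ to $v-2z^-$. Because $P_a$ is nonincreasing in the other actions' values, we obtain
$$W(v+z)-W(v)\le\frac12\sum_a\int_0^{2z_a}P_a(v+t\delta_a)\,dt,$$
where $\delta_a$ is the $a$th unit vector and the integrals are oriented.

By (3), $P_a(v+t\delta_a)$ is at most $(p_a+\eta)e^{\kappa t}-\eta$ when $t\ge0$, and at least that quantity when $t\le0$. Therefore
$$W(v+z)-W(v)\le\sum_ap_a\frac{e^{2\kappa z_a}-1}{2\kappa}+\eta\sum_a\frac{e^{2\kappa z_a}-1-2\kappa z_a}{2\kappa}.$$
The first sum vanishes by the definition of $c$. The second term is at most $2\kappa J\eta b^2\le J\eta b$, because $e^t-1-t\le t^2$ for $|t|\le1$.

Thus $G(D)(x)\le c+J\eta b$, and Jensen's inequality gives the case $k=1$. The general case follows by induction, since $G$ does not increase spans. □

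**Proof of Proposition 3.** Shift $D_n$ so that its minimum is $0$ and its maximum is $s\equiv s_n$, and assume $s>0$. Let $B\equiv\{x:D_n(x)<s/2\}$.

First suppose that $Q^\tau(x,B)\le3/4$ for every $x$. Then $Q^\tau D_n\ge(s/8)\iota$ and $G^\tau(D_n)\le s\iota$. So Lemma 1 gives $s_{n+\tau}\le\beta^\tau(7s/8)$.

Otherwise, $d(\tau)\le1/2$ implies that $Q^\tau(x,B)\ge1/4$ for every $x$. Set $b\equiv\min\{s,1/\kappa\}/2$, so that $D_n\le s\iota-b\mathbb 1_B$. Monotonicity and Lemma 4 give
$$G^\tau(D_n)(x)\le s+\frac1{2\kappa}\log\left(1-\frac{1-e^{-2\kappa b}}4\right)+\frac b{16}\le s-\frac b8+\frac b{16},$$
where I used $1-e^{-t}\ge t/2$ on $[0,1]$. Since $Q^\tau D_n\ge0$, Lemma 1 gives $s_{n+\tau}\le\beta^\tau(s-b/16)$.

The claimed recursion holds in both cases. After $\lceil32\kappa s_0\rceil$ blocks of $\tau$ contractions, the error is at most $\min\{s_0,1/\kappa\}$. Each later block multiplies it by at most $31/32$, so $\lceil32\log(s_0/\varepsilon)\rceil$ more blocks suffice. □

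**Proof of Proposition 4.** A log-concave density has a nondecreasing hazard rate (Bagnoli and Bergstrom (2005)), so its tail decays at least exponentially. By symmetry, $f$ is also nonincreasing on $[0,\infty)$. In particular, $\rho(\tau)\ge2f(0)>0$.

*Part 1.* To the left of $S^{-1}(1/\tau)$, we have $f\le\rho(\tau)S$. To its right, we have $f\le\rho(\tau)/\tau$. Since $P_a(v)=S(v_{1-a}-v_a)$, condition (3) holds with $\kappa=32\rho(\tau)$.

Next, $V^*=\sum_k\beta^kQ^k\pi$, where $\pi(x)$ is the optimal policy's expected flow utility, including the chosen shock. We have $\operatorname{sp}(\pi)\le R+\mathrm E|\zeta|$ and $\sum_kd(k)\le2\tau$. Hence $s_0\le2\tau(R+\mathrm E|\zeta|)$, and Proposition 3 gives the result.

*Part 2.* I proceed in five steps, taking $\tau$ large throughout.

*Step 1: Parameters.* Subtracting a constant from both shocks affects neither relative values nor choices. So assume that
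$$W(v)=v_0+w(v_0-v_1),\qquad\text{where}\qquad w(t)\equiv\int_t^\infty S(t')\,dt'.$$
Define
$$q\equiv\frac{36}\tau,\qquad z\equiv S^{-1}(q),\qquad L\equiv\frac1{3q}=\frac\tau{108},\qquad K\equiv L+\frac z\beta,$$
$$\theta\equiv1-\beta(1-q),\qquad\alpha\equiv\frac{\beta q}\theta,\qquad g\equiv w(\beta K).$$
Because $1-\beta\le1/\tau$, we have $\beta\ge1/2$, $\theta\le3q/2$, and $\alpha\ge2/3$. Because $0<z=O(\log\tau)$, we have $K\le2L$. Also, $0\le g\le w(z)\le w(0)$.

Set
$$y_0\equiv2L,\qquad y_i\equiv\beta y_{i-1}-w(z)+g,\qquad N\equiv\left\lfloor\frac L{2L(1-\beta)+w(z)}\right\rfloor.$$
While $y_{i-1}\in[0,2L]$, the decrement $y_{i-1}-y_i$ lies in $[0,\,2L(1-\beta)+w(z)]$. So $y_i\in[L,2L]$ for all $i\le N$.

The monotone hazard rate gives $w(z)\le q^2/f(z)$. Since $0<z\le S^{-1}(1/\tau)$, we also have $f(z)\ge\rho(\tau)/\tau$. Thus $w(z)/L\le3\cdot36^3/(\tau^2\rho(\tau))$. It follows that, for some $c>0$ and all large $\tau$,
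$$N-1\ge c\min\{\tau^2\rho(\tau),\,1/(1-\beta)\}.$$

*Step 2: The model.* A machine has a wear index $i\in\{0,\dots,N,*\}$, where $*$ means sound and $0$ means broken. It is either running or under repair. There are also two purchase states. In each state, both actions yield the same utility.

- In $(\text{run},*)$, utility is $0$. Action $0$ stays put, and action $1$ leads to $(\text{fix},*)$.

- In $(\text{run},i)$ with $1\le i\le N$, utility is $0$. Action $0$ leads to $(\text{run},i-1)$. Action $1$ leads to $(\text{fix},i-1)$ with probability $\phi_i\equiv(1-L/y_{i-1})/\alpha\in[0,3/4]$, and otherwise to $(\text{fix},*)$.

- In $(\text{run},0)$, utility is $g-w(0)-\theta y_0$. Both actions lead to $(\text{run},*)$ with probability $q$ and otherwise stay put.

- In $(\text{fix},i)$, for any index $i$, utility is $g-w(0)-\theta K$. Both actions lead to $(\text{run},i)$ with probability $q$ and otherwise stay put.

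- In $(\text{buy},a)$ with $a\in\{0,1\}$, utility is $0$. Action $a$ leads to $(\text{run},*)$, and the other action leads to $(\text{run},N)$.

Since $2L\theta\le1$ and $w(0)=\mathrm E|\zeta|/2$, all utilities lie in $[-R,0]$.

*Step 3: Its solution.* Set $y_*\equiv0$, and define
$$V(\text{run},i)\equiv-y_i\qquad\text{and}\qquad V(\text{fix},i)\equiv-K-\alpha y_i.$$
I claim that $TV=V+g\iota$. At a repair state,
$$TV=g-\theta K+(1-\theta)V(\text{fix},i)-\theta\alpha y_i=g+V(\text{fix},i).$$
At $(\text{run},0)$, $TV=g-\theta y_0-(1-\theta)y_0=g-y_0$. At $(\text{run},*)$, $TV=w(\beta K)=g$. At the other running states, the choice-specific values are $v_0=-\beta y_{i-1}$ and
$$v_1=-\beta K-\beta\phi_i\alpha y_{i-1}=v_0-z.$$
So $TV=-\beta y_{i-1}+w(z)=g-y_i$. No state leads to a purchase state, so I can define $V\equiv TV-g$ there. This proves the claim, and hence $V^*=V+g\iota/(1-\beta)$.

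*Step 4: Its half-life.* From each of $(\text{run},0),\dots,(\text{run},N)$, the observed chain leaves this set of states with probability $q$. A repair spell has mean length $1/q$. Each exit from the set leads to $(\text{run},*)$, directly or after one repair spell, with probability at least $1/4$. So the expected time to reach $(\text{run},*)$ is at most $8/q$ from a running state, and at most $9/q=\tau/4$ from any state.

By Markov's inequality, the chain arrives there within $\tau$ periods with probability at least $3/4$. It leaves again by period $\tau$ with probability at most $\tau S(\beta K)\le\tau S(\tau/216)\le1/4$. Thus every row of $Q^\tau$ puts mass at least $1/2$ on $(\text{run},*)$, and $d(\tau)\le1/2$.

*Step 5: The lower bound.* For $0\le k\le N-1$, let $\Pi_k$ make a singleton of each running or repair state with index in $\{0,\dots,k\}$. Let its other three cells be the remaining running states, the remaining repair states, and the two purchase states. These partitions satisfy (i) and (ii), so Lemma 3 applies to algorithms that make at most $N-1$ queries.

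Taking $x=(\text{run},N)$ and $y=(\text{run},*)$ gives $\operatorname{sp}(\widehat V-V^*)\ge y_N\ge\tau/108$.

Now take $x=(\text{buy},0)$ and $y=(\text{buy},1)$, and let $o$ be the reported probability of action $1$. The true probabilities are $S(\beta y_N)\le1/6$ at $x$ and $1-S(\beta y_N)\ge5/6$ at $y$. Since $o(x')\ge o(y')$, one of the two reports is wrong by at least $1/3$. □

**Proof of Proposition 5.** Shift $V_0$ so that $0\le D_0\le s_0\iota$. Then $0\le D_n\le\beta^ns_0\iota$. The logit formula gives
$$\log\frac{U^*(a|x)}{U_n(a|x)}=D_{n+1}(x)-\beta Q_aD_n(x).$$
Averaging and using $\psi'Q=\psi'$ yields $\ell_n=\psi'D_{n+1}-\beta\psi'D_n$. Hence, for every $k$,
$$\sum_{n<k}\beta^{-n-1}\ell_n=\beta^{-k}\psi'D_k-\psi'D_0\le s_0.$$
Each $\ell_n$ is nonnegative, so letting $k\to\infty$ gives the result. □

**Proof of Proposition 6.** We have $T\Delta V^*=\Delta V^*+g\iota$, where $g\equiv(1-\beta)V^*(x_1)$. Since $g=(T\Delta V^*)(x_1)$ and $\|\Delta V^*\|_\infty\le M$, the initial bracket contains $g$.

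Fix a trial value $\gamma$. Set $t\equiv g-\gamma$, $k\equiv jH$, and $\delta\equiv2M2^{-j}$. Let $E_i$ be $Z-\Delta V^*$ after $i$ updates in step 3. Then $-2M\iota\le E_0\le0$, and
$$E_{i+1}=G(\beta E_i^\circ)+t\iota.$$
By induction, $E_k\le k\max\{t,0\}\iota$.

Let $\widehat Q$ be $Q$ with column $x_1$ set to zero. The hypothesis gives $\widehat Q^k\iota\le2^{-j}\iota$. Since $G(\beta E_i^\circ)\ge\beta\widehat QE_i$, we obtain
$$E_k\ge-\delta\iota+t\sum_{i<k}\beta^i\widehat Q^i\iota .$$
Each entry of the sum lies in $[1,k]$. Thus $\operatorname{sp}(E_k)\le\delta+k|t|$.

Now note that $Z(x_1)=E_k(x_1)$. If this number is positive, the upper bound gives $g>\gamma$. Otherwise, the lower bound gives $g\le\gamma+\delta$. So $g$ always lies between the bracket's lower end and its upper end plus $\delta$. At the $j$th trial the bracket has half-width $\delta$, so $|t|\le2\delta$. The final error is therefore at most $\delta(1+2k)$. □

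## References

Akbas, G., N. Saldi, B. Anahtarci, and C. D. Kariksiz (2026), "Entropy-regularized mean-field games with average-reward criterion: Span-seminorm contractions and model-free learning." arXiv:2610.15871.

Bagnoli, M. and T. Bergstrom (2005), "Log-concave probability and its applications." *Economic Theory*, 26 (2), 445–469.

Balle, B., G. Barthe, M. Gaboardi, and J. Geumlek (2019), "Privacy amplification by mixing and diffusion mechanisms." *Advances in Neural Information Processing Systems*, 32.

Bertsekas, D. P. (1998), "A new value iteration method for the average cost dynamic programming problem." *SIAM Journal on Control and Optimization*, 36 (2), 742–759.

Bray, R. L. (2019), "Strong convergence and dynamic economic models." *Quantitative Economics*, 10 (1), 43–65.

Federgruen, A., P. J. Schweitzer, and H. C. Tijms (1978), "Contraction mappings underlying undiscounted Markov decision problems." *Journal of Mathematical Analysis and Applications*, 65 (3), 711–730.

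Goyal, V. and J. Grand-Clément (2023), "A first-order approach to accelerated value iteration." *Operations Research*, 71 (2), 517–535.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables." *Journal of the American Statistical Association*, 58 (301), 13–30.

Larsen, K. G. and A. Skou (1991), "Bisimulation through probabilistic testing." *Information and Computation*, 94 (1), 1–28.

Lee, D. (2026), "Beyond the Bellman fixed point: Geometry and fast policy identification in value iteration." arXiv:2604.17457.

Lee, J. and E. K. Ryu (2025), "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes." arXiv:2504.09913.

Levin, D. A. and Y. Peres (2017), *Markov Chains and Mixing Times*, second edition. American Mathematical Society, Providence, RI.

Levine, S. (2018), "Reinforcement learning and control as probabilistic inference: Tutorial and review." arXiv:1805.00909.

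Mei, J., C. Xiao, C. Szepesvári, and D. Schuurmans (2020), "On the global convergence rates of softmax policy gradient methods." *Proceedings of the 37th International Conference on Machine Learning*.

Morton, T. E. and W. E. Wecker (1977), "Discounting, ergodicity and convergence for Markov decision processes." *Management Science*, 23 (8), 890–900.

Mustafin, A., A. Olshevsky, and I. C. Paschalidis (2024), "On value iteration convergence in connected MDPs." arXiv:2406.09592.

Nemirovski, A. S. and D. B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Rust, J. (1987), "Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher." *Econometrica*, 55 (5), 999–1033.

Todorov, E. (2006), "Linearly-solvable Markov decision problems." *Advances in Neural Information Processing Systems*, 19.

White, D. J. (1963), "Dynamic programming, Markov chains, and the method of successive approximations." *Journal of Mathematical Analysis and Applications*, 6 (3), 373–376.

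Zurek, M. and Y. Chen (2026), "Optimal model-free learning in average-reward MDPs via Bellman sharpness." arXiv:2612.02786.
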